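# A Short Analysis of Influence Maximization with Priority

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization with priority (IMP) asks for $k$ seeds of maximum expected spread, subject to activating at least $T$ priority nodes in expectation. The main theorem of Wang et al. [16] states that their algorithm Select-And-Replace (SAR) meets this threshold and attains the ratio $1-(1-1/k)^{k_1}-\epsilon$, each with probability at least $1-\delta$. Here $k_1$ counts the greedy seeds that are not replaced. We give a short proof whose only imported tool is the pair of standard binomial tail bounds. It needs no stopping-rule theorem and no auxiliary error parameters, and it keeps the original constants. The threshold claim is false for the printed pseudocode, so we prove it after adding two guards, and we show that this pseudocode has two separate failures. We also give a direct proof of the accompanying adaptive guarantee.

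## 1 Introduction

Influence maximization seeks $k$ nodes of a network whose activation reaches as many nodes as possible [10]. Pham et al. [12] introduced IMP, in which the seeds must also reach enough members of a designated group. Wang et al. [16] solve IMP with SAR. This algorithm builds a greedy sequence for the total spread and then replaces seeds, starting from the last, until a statistical test indicates that the threshold is met.

The analysis in [16] has three parts. It imports two confidence theorems from OPIM-C [14]. It balances two error parameters and two sample sizes for every prefix length. Finally, it imports a stopping-rule theorem to handle the random sample size of the threshold test.

Our proof uses binomial variables with a fixed number of trials throughout. Two observations make this possible.

First, the select stage stops early only if *every* prefix passes its test. To bound the probability of a wrong stop, it suffices to examine *one* bad prefix. This is the intersection–union principle of hypothesis testing [2].

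Second, the threshold test needs a decision and no estimate. The $h$-th success arrives within $N$ trials exactly when the first $N$ trials contain at least $h$ successes. This classical identity reduces the test to a single binomial tail.

Our contributions are as follows.

- We prove the approximation guarantee of [16, Theorem 3.2] from a bound that holds for all greedy prefixes simultaneously. (Section 3)
- We show that the printed replace stage can run forever or return an infeasible set. With a sample cap and a fallback, its threshold guarantee follows from one tail bound. (Sections 2 and 3)
- We prove the adaptive guarantee [16, Theorem 4.2] without an auxiliary greedy policy, reading its step count as a deterministic lower bound. (Section 4)

All proofs appear in Appendix A. The proof of the main theorem is Appendix A.3.

## 2 Preliminaries

We first fix notation and then review the existing solution.

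### 2.1 Problem Definition

**Diffusion model.** Let $G=(V,E)$ be a directed graph with $n$ nodes. In the independent cascade model, each edge is *live* independently with a given probability. A seed set $A$ activates the nodes that it reaches along live edges. Let $f(A)$ be the expected number of activated nodes, and let $g(A)$ be the expected number in the priority set $P\subseteq V$. Both functions are monotone. Since seeds are active,
$$f(A)\ge |A|,\qquad g(A)\ge |A\cap P|.$$

**Problem statement.** The input includes an integer $1\le k\le n$ and a threshold $0\le T\le\min\{k,|P|\}$. IMP asks for a $k$-set $S^o$ that maximizes $f$ subject to $g(S^o)\ge T$. Let $O$ be a $k$-set that maximizes $f$ without this constraint. Then $f(O)\ge f(S^o)$ and $f(O)\ge k$. We write
$$\alpha_j=1-(1-1/k)^j\quad(1\le j\le k),\qquad \alpha_0=0,\qquad \alpha=\alpha_k .$$

### 2.2 Existing Solutions Revisited

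**Reverse sampling.** A *reverse reachable* (RR) set [3] consists of the nodes that reach a uniformly random root in a random live-edge graph. For a *priority* RR (PRR) set, the root is uniform in $P$. A set $A$ meets such a sample exactly when it activates the root. For fixed $A$, this has probability $f(A)/n$ for an RR set and $g(A)/|P|$ for a PRR set.

The *coverage* of $A$ is the number of samples that it meets. The greedy algorithm repeatedly adds a new node of largest marginal coverage. We denote its first $j$ choices by $S_j$. The following fact is classical [11].

**Lemma 2.1.** *On every collection of samples, the coverage of $S_j$ is at least $\alpha_j$ times the coverage of $O$.*

**The printed replace stage.** For a parameter $\gamma>0$, let
$$h=\left\lceil \frac{2(1+\gamma)(1+\gamma/3)}{\gamma^2}\,\ln\frac{2\lceil(1+\gamma)T\rceil}{\delta}\right\rceil. \tag{1}$$
Algorithm 3 of [16] draws PRR sets until the current seeds meet at least $h$ of them. It accepts the seeds if the covered fraction is at least $(1+\gamma)T/|P|$. After the first rejection it draws an equally large training collection. It then repeatedly exchanges the last remaining original seed for the greedy choice on that collection, and tests again. After $k$ exchanges it returns the current set regardless of the test.

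**Limitations.** The threshold claim cannot be proved for this procedure as it stands.

**Lemma 2.2.** *Fix $\epsilon$ and $\gamma$, and let $\delta\to0$. There is an instance on which the printed SAR runs forever with probability tending to $1$. There is another on which it returns a set with $g(S)<T$ with probability tending to $1$.*

In addition, the proof in [16] bounds the failure probability of $S_j$ for one fixed $j$ at a time, but then uses the random index $k_1$. Our simultaneous bound closes this gap.

## 3 Select-And-Replace Revisited

Sections 3.1 and 3.2 specify the two stages, and Section 3.3 states their guarantees. Throughout, $\epsilon,\delta\in(0,1]$ and $\gamma>0$.

### 3.1 Select Stage

Put $B=\binom{n}{\lfloor n/2\rfloor}$, $M=6B/\delta$ and $\ell=\ln(6/\delta)$. The parameters of [16] are
$$\theta_{\max}=\frac{2n\big(\alpha\sqrt{\ell}+\sqrt{\alpha\ln M}\big)^2}{\epsilon^2k},\qquad \theta_0=\frac{\epsilon^2k}{n}\theta_{\max},$$
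$$i_{\max}=\max\Big\{1,\Big\lceil\log_2\frac{\theta_{\max}}{\theta_0}\Big\rceil\Big\},\qquad a=\ln\frac{3i_{\max}}{\delta}.$$
Its confidence bounds, in units of coverage, are
$$L(x)=\Big(\sqrt{x+\tfrac{2a}{9}}-\sqrt{\tfrac a2}\Big)^2-\tfrac{a}{18},\qquad U(y)=\Big(\sqrt{y+\tfrac a2}+\sqrt{\tfrac a2}\Big)^2 .$$

> **Algorithm 1: Select.** For $i=1,\dots,i_{\max}$:
>
> 1. Extend two independent collections $\mathcal R_1,\mathcal R_2$ to $\theta$ RR sets each. Here $\theta=2^{i-1}\lceil\theta_0\rceil$, raised to at least $\lceil\theta_{\max}\rceil$ in the last round. Write $\mathrm{Cov}_1,\mathrm{Cov}_2$ for coverage on them.
> 2. Compute the greedy prefixes $S_1,\dots,S_k$ on $\mathcal R_1$.
> 3. Return them if $i=i_{\max}$, or if for every $j$,
> $$L(\mathrm{Cov}_2(S_j))\ge(\alpha_j-\epsilon)\,U(\mathrm{Cov}_1(S_k)/\alpha).$$

The proof in [16] assumes that the last round has at least $\theta_{\max}$ samples, although the printed loop ends one doubling short. Step 1 follows that proof. Otherwise this is Algorithm 2 of [16].

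### 3.2 Replace Stage

If $T=0$, return $S_k$ with $k_1=k$. Otherwise take $h$ from (1) and set
$$t=\lceil T\rceil,\qquad N=\left\lfloor\frac{h|P|}{(1+\gamma)T}\right\rfloor .$$
The first printed test accepts exactly when its $h$-th hit comes within $N$ samples. Sampling beyond $N$ is therefore unnecessary for that decision. We add two guards, one for each failure in Lemma 2.2: a **cap** of $N$ samples per collection, and a **fallback** after $t$ rejections.

> **Algorithm 2: Replace.**
>
> 1. Let $C_0=S_k$. Draw validation PRR sets until $C_0$ meets $h$ of them **or $N$ have been drawn**. If it meets $h$, return $C_0$ with $k_1=k$.
> 2. Draw $N$ independent training PRR sets.
> 3. For $r=1,\dots,t-1$, form $C_r$ from $C_{r-1}$ by deleting the $(k-r+1)$-st original seed and adding the greedy choice on the training sets. If $C_r$ meets at least $h$ validation sets, return it with $k_1=k-r$.
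> 4. **Return $S_{k-t}$ together with any $t$ nodes of $P$**, padded to size $k$, with $k_1=k-t$.

The cap leaves the first decision unchanged and never increases the number of samples. It can change later exchanges and tests, which now use $N$ samples. The fallback occurs only when continuing could not report a larger $k_1$.

### 3.3 Theoretical Analysis

**Theorem 3.1.** *With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$f(S_j)\ge(\alpha_j-\epsilon)f(O)\qquad\text{for all }0\le j\le k .$$

**Theorem 3.2 (main theorem).** *Algorithms 1 and 2 always halt. They return a $k$-set $S$ and an integer $k_1\ge k-\lceil T\rceil$ such that*
$$\Pr[g(S)\ge T]\ge1-\delta/2 \tag{2}$$
*and*
$$\Pr\Big[f(S)\ge\big(1-(1-1/k)^{k_1}-\epsilon\big)f(S^o)\Big]\ge1-\delta. \tag{3}$$

The proof of (3) uses only $S\supseteq S_{k_1}$. It therefore applies without the guards too: the printed replace stage returns a set violating this ratio with probability at most $\delta$.

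## 4 Adaptive Selection Revisited

An adaptive policy chooses seeds one at a time. After each choice it observes the states of all edges leaving active nodes. Let $\sigma(\pi)$ be the expected final spread of a policy $\pi$, averaged also over its own randomness. The *residual graph* is $G$ with the active nodes deleted.

The policy AAS of [16] takes $k$ steps. Step $i$ is *global* if at least $T-(k-i)$ priority nodes are already active. Conditioned on the past, a global step chooses a seed whose expected residual spread is at least $1-\epsilon$ times the best possible. The other steps serve the priority set, and their details do not matter here.

Theorem 4.2 of [16] bounds the number $\sigma(\mathrm{AAS})$ in terms of the count $k^c$ of global steps. This count is random in general, but the proof there treats it as a constant. We use a deterministic lower bound on it, which includes the constant case. We make no claim for a value of $k^c$ observed on a single run.

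**Theorem 4.1.** *Suppose that every run of AAS has at least $\kappa$ global steps, as is always true for $\kappa=k-\lceil T\rceil$. Then every policy $\pi^*$ with at most $k$ seeds satisfies*
$$\sigma(\mathrm{AAS})\ge\big(1-e^{-(1-\epsilon)\kappa/k}\big)\,\sigma(\pi^*).$$

## 5 Related Work

**Non-adaptive IM.** The closest work is [16], which supplies SAR, its constants, and the only earlier analysis of it that we know. Reverse sampling is due to Borgs et al. [3]. The functions $L$ and $U$ and the doubling scheme come from OPIM-C [14]. Our last-round argument follows IMM [15] in combining a lower tail for the optimum with a union bound over bad sets. We additionally use $f(A)\ge|A|$, which lets that union bound cover all sizes without more samples.

Guarantees for greedy prefixes also appear in [1, 8], and stopping-rule theorems in [6, 18]. Chen [5] explains the difficulties caused by random sample sizes. As in that note, we analyze each round whether or not it is reached. Seddighin [13] and Zhang [17] recently obtained nearly linear, budget-independent running times for unconstrained IM. Zhang also gives a short uniform-accuracy argument, but with a larger constant than $\theta_{\max}$ provides.

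**Adaptive IM.** Golovin and Krause [7] analyze adaptive greedy policies by running the competing policy after the greedy one. Huang et al. [9] treat steps that are greedy only in expectation. Our proof of Theorem 4.1 applies these ideas directly to AAS.

## 6 Conclusion

The guarantees of SAR follow from binomial tails at fixed sample sizes. One bad prefix controls each early round, one sum controls the last round, and one tail bound controls each threshold test. The two guards make the threshold claim true and also ensure $k_1\ge k-\lceil T\rceil$.

## A Appendix

### A.1 Concentration Bounds

**Lemma A.1 (Chernoff and Bernstein; see [4, Chapter 2]).** *Let $X\sim\mathrm{Bin}(\theta,p)$ and $s,\lambda>0$. Then*
$$\Pr\big[X<\theta p-\sqrt{2s\theta p}\,\big]\le e^{-s}. \tag{4}$$
*If $p<1$ and $\nu\ge\theta p$, then*
$$\Pr[X\ge\nu+\lambda]\le\exp\left(-\frac{\lambda^2}{(1-p)(2\nu+2\lambda/3)}\right). \tag{5}$$

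Inequality (5) is Bernstein's inequality for centered summands that are at most $1-p$ and have total variance at most $(1-p)\nu$. It remains true when the factor $1-p$ is dropped.

We also use two crude bounds on $B=\binom n{\lfloor n/2\rfloor}$:
$$(7/4)^n\le6B,\qquad (11/7)^n-1\le B. \tag{6}$$
For $n\le5$, check them with $B=1,2,3,6,10$. At $n=5$ the second holds even without the $-1$. From then on, each increase of $n$ multiplies $B$ by $2$ or by $2-2/(n+2)\ge7/4$, so both bounds persist.

### A.2 Proofs for Section 2

**Proof of Lemma 2.1.** Let $d_j$ be the coverage of $O$ minus that of $S_j$. At least $d_j$ samples meet $O$ and miss $S_j$, so some node of $O$ has marginal coverage at least $d_j/k$. Hence $d_{j+1}\le(1-1/k)d_j$, and the claim follows by induction. □

**Proof of Lemma 2.2.** As $\delta\to0$, all sample sizes tend to infinity while $i_{\max}$ stays fixed. By the law of large numbers, the greedy choices named below occur with probability tending to $1$.

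For the first instance, take an edge $x\to y$ of probability $1$ and an isolated node $v$. Let $P=\{v\}$ and $k=T=1$. The select stage returns $\{x\}$. This set meets no PRR set, so sampling never ends.

For the second, take all four edges from $\{x,y\}$ to $P=\{u,v\}$, each of probability $3/4$. Let $k=T=2$, so that $P$ is the only feasible seed set. No test can accept, because $(1+\gamma)T/|P|>1$. The first original seed is $x$ or $y$, say $x$. Given $\{x\}$, the marginal gain in $g$ is $3/8$ for $y$ and $1/4$ for each of $u,v$. The first exchange therefore inserts $y$, and the second deletes only $x$. The output contains $y$ and is infeasible. □

### A.3 Proofs for Section 3

**Proof of Theorem 3.1.** Call a set $A$ of size $1\le j\le k$ *bad* if $f(A)<(\alpha_j-\epsilon)f(O)$. Imagine that every round is executed, even after the algorithm has returned. In a round with $\theta$ samples, put $\mu=\theta f(O)/n$. We bound the probability that this round would return a bad prefix.

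*An early round.* The inequality $U(y)<\mu$ implies $y<\mu-\sqrt{2a\mu}$. By Lemma 2.1, $\mathrm{Cov}_1(S_k)/\alpha\ge\mathrm{Cov}_1(O)$. So (4) shows that, except with probability $e^{-a}$,
$$U(\mathrm{Cov}_1(S_k)/\alpha)\ge\mu .$$

Condition on any $\mathcal R_1$ for which this holds and some prefix is bad. Fix one bad prefix $A$. Then $X=\mathrm{Cov}_2(A)$ is binomial with mean $\nu=\theta f(A)/n$. The round can return only if $A$ passes its test, which forces $L(X)>\nu$. Since $\sqrt{X+2a/9}-\sqrt{a/2}\ge-\sqrt{a/18}$, solving for $X$ gives
$$X>\nu+\lambda,\qquad\text{where }\lambda=a/3+\sqrt{a^2/9+2a\nu}.$$
Here $\lambda^2=a(2\nu+2\lambda/3)$, so (5) bounds this probability by $e^{-a}$. All early rounds together thus contribute at most $2i_{\max}e^{-a}=2\delta/3$.

*The last round.* Now put $\lambda=\sqrt{2\alpha\mu\ln M}$. Since $\mu\ge\theta_{\max}k/n$, the definition of $\theta_{\max}$ gives
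$$\epsilon\mu\ge\alpha\sqrt{2\ell\mu}+\lambda .$$
By (4), $\mathrm{Cov}_1(O)\ge\mu-\sqrt{2\ell\mu}$ except with probability $\delta/6$. In that case Lemma 2.1 yields
$$\mathrm{Cov}_1(S_j)\ge(\alpha_j-\epsilon)\mu+\lambda\qquad\text{for all }1\le j\le k. \tag{7}$$

Fix a bad set $A$ of size $j$. Apply (5) with $\nu=(\alpha_j-\epsilon)\mu$ and $p=f(A)/n\in[j/n,1)$. As $\lambda\le\epsilon\mu$, we have $2\nu+2\lambda/3\le2\alpha\mu$. The coverage of $A$ therefore reaches the level in (7) with probability at most
$$M^{-1/(1-p)}\le M^{-1-j/n}\le(4/7)^j/M,$$
where the last step uses $M\ge6B$ and (6). Summing over all bad sets gives at most
$$\frac1M\sum_{j=1}^n\binom nj(4/7)^j=\frac{(11/7)^n-1}{M}\le\frac BM=\frac\delta6 .$$

The total failure probability is at most $2\delta/3+\delta/6+\delta/6=\delta$. The case $j=0$ is trivial. □

**Proof of Theorem 3.2.** All loops and sample sizes are bounded, so the algorithms halt. Every output satisfies $k_1\ge k-t$ and $S\supseteq S_{k_1}$. Monotonicity, Theorem 3.1 and $f(O)\ge f(S^o)$ now give (3), whose inequality is trivial when the ratio is negative.

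For (2), draw all $N$ validation sets and all $N$ training sets in advance. The select stage and the training sets determine $C_0,\dots,C_{t-1}$. Condition on these candidates, which are independent of the validation sets.

If $g(C_r)<T$, the validation coverage of $C_r$ is binomial with mean at most $NT/|P|\le\nu:=h/(1+\gamma)$. Acceptance requires coverage at least $h=\nu+\gamma\nu$. By (5) and (1), this has probability at most
$$\exp\left(-\frac{\gamma^2h}{2(1+\gamma)(1+\gamma/3)}\right)\le\frac{\delta}{2t}.$$
So some infeasible candidate is accepted with probability at most $\delta/2$. The fallback contains $t\ge T$ priority nodes and is always feasible. □

### A.4 Proof for Section 4

**Proof of Theorem 4.1.** Let $H_i$ be the history of AAS after $i$ steps, $F_i$ the number of active nodes, and $\Delta_i$ the largest expected spread of a single node in the residual graph (zero if that graph is empty). Let $F^*$ be the spread of $\pi^*$ on the same live-edge graph, using independent internal randomness. Put $D_i=F^*-F_i$.

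Given $H_i$, reveal the run of $\pi^*$ one seed at a time. Before each seed, only edges leaving nodes activated by one of the two policies have been exposed. The expected number of further nodes that this seed activates is thus its expected spread in a subgraph of the residual graph, which is at most $\Delta_i$. Hence
$$\mathbb E[D_i\mid H_i]\le k\Delta_i .$$

Put $\rho=1-(1-\epsilon)/k>0$. A global step $i$ gains at least $(1-\epsilon)\Delta_{i-1}$ in conditional expectation, so
$$\mathbb E[D_i\mid H_{i-1}]\le\rho\,\mathbb E[D_{i-1}\mid H_{i-1}].$$
Every step also satisfies $D_i\le D_{i-1}$.

Let $c_i$ be the number of global steps among the first $i$, capped at $\kappa$. It is determined by $H_{i-1}$, so $\mathbb E[\rho^{-c_i}D_i]$ is nonincreasing in $i$. Since $c_k=\kappa$,
$$\sigma(\pi^*)-\sigma(\mathrm{AAS})=\mathbb E[D_k]\le\rho^\kappa\,\mathbb E[D_0]\le e^{-(1-\epsilon)\kappa/k}\,\sigma(\pi^*).\qquad\square$$
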